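# THE TYPICAL ROUTE IN THE RANDOM PLANAR LEXICOGRAPHIC TRANSPORTATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Place $n$ sources (red points) and $n$ destinations (blue points) independently and uniformly in a square of area $n$. Let all supplies and demands be 1, and let the time of a route be its Euclidean length. The basic feasible solutions are the perfect red-blue matchings, whose routes we call *edges*. We compare three problems.

PROBLEM C. Minimize the total length of the edges.

PROBLEM T. Minimize the greatest length of an edge.

PROBLEM L. Lexicographically minimize the decreasingly ordered sequence of edge lengths.

Problem L almost surely has a unique solution. Grabowski [9] solves Problem T by way of Problem L, and his reduction raises the question of what the lexicographic choice does to the routes other than the slowest one. The mean edge in Problem C has order $(\log n)^{1/2}$, while the value of Problem T has order $(\log n)^{3/4}$. We show that in Problem L almost every edge is nearly as long as the longest.

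THEOREM 1. *There is an absolute constant $C$ such that, with probability tending to 1, all but $o(n)$ edges of the solution to Problem* L *have lengths between*
$$\frac{(\log n)^{3/4}}{(\log\log n)^{C}}\qquad\text{and}\qquad C(\log n)^{3/4}.$$

COROLLARY 1. *With probability tending to 1, the total length of the solution to Problem* L *is $(\log n)^{1/4+o(1)}$ times the value of Problem* C. *The same holds for every solution produced by Procedure 4 of* [9].

A perfect matching of two possibly infinite sets is *altruistic*, or $\infty$-minimal, if each finite set of its edges solves Problem L for its own endpoints [11].

THEOREM 2. *Two independent Poisson processes of intensity 1 in the plane have no altruistic perfect matching whose joint law with the processes is translation invariant, even if additional randomness is allowed.*

Both theorems follow from a local statement given in Section 2. Section 3 collects the probabilistic estimates. In Sections 4 and 5 we attach to a long edge a curve across which the flow of goods is saturated. In Section 6 we deduce that the mean flow in a square changes slowly from scale to scale, but with a large variance. A martingale argument finishes the proofs in Section 7.

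We now describe the earlier work. The order of Problem C was found by Ajtai, Komlós and Tusnády [1], and that of Problem T by Leighton and Shor [13]. The upper bound in Theorem 1 is theirs. These two results place the exponent of the mean edge in Problem L between $1/2$ and $3/4$, and we know of no previous improvement.

Holroyd, Janson and Wästlund [11] studied Poisson matchings which locally minimize the sum of the $\gamma$-th powers of the lengths. They excluded invariant altruistic matchings on the line, and singled out $\gamma=\infty$ in the plane as an open case. Huesmann, Mattesini and Otto [12] excluded invariant planar matchings for $1<\gamma<\infty$. Theorem 2 settles the invariant question for $\gamma=\infty$.

Several ideas are borrowed. The balance between the excess length of a curve and the discrepancy it encloses underlies [13] and [6]. Iterated approximation by solutions of a limiting equation was used for quadratic matching in [8]. Comparison with cones in a random metric appears in [3]. Our decomposition into bridges is modelled on [10].

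**2. Notation, definitions and known results.** The letters $C,c$ denote positive absolute constants which may change from line to line. The parameter $K$ tends to infinity, and
$$\lambda=\log K,\qquad H=\lfloor \exp(\lambda^3)\rfloor,\qquad \mathcal D=B(0,2e^K).$$
Any fixed positive power of $H$ eventually exceeds $K^{C\lambda}$. We write $|E|$ for area and $E^\kappa$ for the open $\kappa$-neighbourhood of $E$. The counting measures of the red and blue points are $\mathcal R$ and $\mathcal B$, and $\xi=\mathcal R-\mathcal B$.

THEOREM 3. *Let the red and blue points in $B(0,3e^K)$ be independent Poisson processes of intensity 1. With probability tending to 1 the following holds, whatever the points outside this disc. If $M$ is an altruistic perfect matching whose edges meeting $\mathcal D$ have length at most $K^2$, then all but $o(e^{2K})$ red points of $B(0,e^K)$ have edges of length at least $K^{3/4}\lambda^{-C}$.*

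Until this theorem is proved, $M$ is such a matching and all constructions take place in $\mathcal D$. The partner of $q$ is $M(q)$. The distances between the Poisson points may be assumed distinct.

For an oriented curve $\Gamma$, a red point $p$ and a blue point $q$, let $\operatorname{cr}_\Gamma(p,q)$ be the signed number of crossings of $\Gamma$ by the segment from $p$ to $q$. Crossings from left to right count as positive. Degenerate positions are avoided by one generic infinitesimal translation of all test curves. The *flux* through $[x,y]$ is
$$\Phi(x,y)=\sum_{pq\in M}\operatorname{cr}_{[x,y]}(p,q),$$
and the *slope* of this segment is $\Phi(x,y)/|x-y|$. The flux is antisymmetric and additive along a line. For a triangle $\Delta=xyv$,
$$\Phi(x,y)+\Phi(y,v)+\Phi(v,x)=\pm\xi(\Delta). \tag{2.1}$$

Let $j$ be the vector measure formed by the edges, oriented from red to blue. For smooth compactly supported $f$,
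$$\int f\,d\xi=-\int\nabla f\cdot dj. \tag{2.2}$$
A *grid square* is a cell of one of the lattices $H^i\mathbb Z^2$. It is divided into $H^2$ *children*. The *mean flow* $J(Q)=j(Q)/|Q|$ is the average of the mean flows of the children. For a unit vector $\nu$, the number $j(Q)\cdot\nu$ is the integral of the fluxes through the chords of $Q$ with right normal $\nu$.

We use three known results.

(A) *Concentration* [15]. Suppose that adding a point at $x$ changes a functional $F$ of the Poisson processes by at most $C1_E(x)$. Then
$$\mathbb P(|F-\mathbb EF|>t)\le2\exp(-c\min(t^2/|E|,t)).$$

(B) *Minimal sets* [14]. A set which minimizes perimeter under all compactly supported changes in $\mathbb R^2$ is, up to a null set, a half-plane, the plane or empty.

(C) *Infinity harmonic functions.* A Lipschitz function on the boundary of a disc has an $\infty$-harmonic extension $v$ with the same Lipschitz constant. By Evans and Savin [7], there is an absolute $\alpha\in(0,1)$ such that the $C^{1,\alpha}$ norm of $v$ on a smaller concentric disc is at most a constant times $\sup|v|$. By the patching theorem of [5], for each $\varepsilon>0$ there is a continuous $\infty$-subharmonic $w$, with $v-C\varepsilon\le w\le v$, whose local Lipschitz constant is everywhere at least $\varepsilon$. For such $w$ the function $t\mapsto\max_{\bar B(y,t)}w$ is convex with derivative at least $\varepsilon$ (see [4]). Here the constants depend on the radii of the discs.

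**3. Properties of the random points.** The points are *$\kappa$-uniform* in $U$ if, for $\mu=\mathcal R,\mathcal B$ and all Borel sets $E\subset U$,
$$\mu(E)\le|E^\kappa|,\qquad |E|\le\mu(E^\kappa).$$

LEMMA 1. *Let $R\ge g^2\ge C$. With probability at least $1-CR^2e^{-cg^2}$, the points are $Cg\log R$-uniform in a given disc of radius $R$. More precisely, on a neighbourhood of the disc each colour can be coupled with Lebesgue measure with displacements less than $Cg\log R$.*

Proof. We use the construction of [1]. Halve a concentric square of side $4R$ repeatedly, in alternating directions, down to cells whose side is a large constant times $g$. With the stated probability, every cell of side about $t$ contains $1+O(g/t)$ times its area of points of each colour.

Fix a colour. Dilate the square so that its area equals its number of points. Then move the dividing lines one generation at a time, transforming the halves affinely, so that every cell gets area equal to its number of points. The products of the factors $1+O(g/t)$ are bounded. Each generation therefore moves a point by $O(g)$, and there are $O(\log R)$ generations. ∎

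We next define the greatest flux attainable with short edges. For $L\le K^2$ and $\theta\le1$ put
$$T_L(x,y,\theta)=\max_F\Big(\sum_{pq\in F}\operatorname{cr}_{[x,y]}(p,q)-3m(F)\Big).$$
Here $F$ runs over the partial matchings with edges of length at most $L$, and $m(F)$ counts the unmatched points within distance $4\theta|x-y|$ of $[x,y]$.

This quantity increases with $L$ and decreases with $\theta$. Adding a point changes it by at most 4, and only if the point is within $4\theta|x-y|+L$ of the segment. Indeed, we may leave the new point unmatched, or delete its edge from an optimal $F$. The law of $T_L$ is invariant under rigid motions, so we can define
$$\rho_L(r)=\inf\Big\{\frac{\mathbb E\,T_L(x,y,1)}{|x-y|}:\ K^{19}\le|x-y|\le r\Big\}.$$

The function $\rho_L(r)$ is non-increasing in $r$ and non-decreasing in $L$. Counting the red points near the segment gives $\rho_L(r)\le3L$. Admitting one more edge changes $T_L$ by a bounded amount, so $\rho_L(r)$ is $e^{CK}$-Lipschitz in $L$ for $r\le e^K$.

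LEMMA 2. *If $\lambda^9\le L\le K^2$, then $\rho_L(H^{10})\ge L-\lambda^9$.*

Proof. Apply Lemma 1 with $R=H^{11}$ and $g=\lambda^4$. The displacements are less than $\kappa=\lambda^8$. Compose the red coupling, a translation by $L-2\kappa$ normal to the segment, and the blue coupling. We get a fractional matching which covers all the relevant points and has flux at least $(L-4\kappa)(|x-y|-2\kappa)$. The bipartite matching polytope is integral, so this is a lower bound for $T_L$. On the exceptional event we take $F$ empty, which contributes $o(1)$ to the expectation. ∎

LEMMA 3. *With probability tending to 1 the following hold in $\mathcal D$, for all $M$.*

(a) *Each unit square contains at most $K$ points. Each grid square $Q$ of side at least $H$ contains $(1+o(1))|Q|$ red points.*

(b) *Each triangle satisfies $|\xi(\Delta)|\le K|\Delta|^{1/2}+K^2$.*

(c) *Let a segment have length $s\in[H,e^K]$, and let all edges meeting its $s/K$-neighbourhood have length at most $L\le K^2$. Then its slope is at most $\rho_L(s/K^{10})+1/K$.*

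(d) *Let $Q$ be a grid square of side $s\ge H^2$. For any orthonormal coordinates and any $\theta\in[K^{-3},1]$ there is a smooth $f$, supported within $s/5$ of the centre of $Q$, with*
$$|\partial_1f|\le1,\quad|\partial_2f|\le\theta,\quad|\nabla^2f|\le H^{1/4}/s,\quad\int f\,d\xi\ge c\sqrt\theta\,s^2 .$$
*It is a sum of bumps on disjoint rectangles of height $sH^{-1/5}$, and each bump has integral zero on every vertical line.*

Proof. Parts (a) and (b) follow from Poisson tail bounds, after enclosing each triangle between members of a family of $e^{CK}$ sets. Together with (2.1) they imply
$$|\Phi(x,y)|\le CK^3(|x-y|+K^2), \tag{3.1}$$
$$|\Phi(x,y)-\Phi(x',y')|\le|x-y|/K^2+K^5d\quad\text{if }|x-x'|,\ |y-y'|,\ K^2\le d. \tag{3.2}$$
The bound (3.1) holds for every matching with edges of length at most $K^2$. Likewise $|j|$ has density $O(K^3)$ on scales above $K^2$.

For (c), by (3.2) and the Lipschitz property of $\rho$, it suffices to treat $e^{CK}$ segments and values of $L$. Choose $t\le2s/K^{10}$ nearly attaining $\rho_L(2s/K^{10})$. Cut the segment into pieces of length $t$ and a remainder, to which (3.1) applies. The flux through each piece is at most its value $T_L(\cdot,\cdot,1)$. The sum of these values satisfies (A) with $|E|\le Cst$. It therefore exceeds its mean by $s/K^2$ with probability at most $2e^{-cK^6}$.

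For (d), put $t=sH^{-1/5}$ and take $cs^2/(\theta t^2)$ disjoint rectangles of width $\theta t$ and height $t$. On each place a rescaled copy of a fixed bump, odd in the vertical variable, with amplitude $c\theta t$. The integrals of these bumps against $\xi$ are independent. By the central limit theorem, each has modulus at least $c\theta^{3/2}t^2$ with probability at least $c$. Choosing the signs of the bumps gives (d) outside an event of probability $\exp(-cH^{2/5})$. By continuity, $e^{CK}$ choices of square, direction and $\theta$ suffice. ∎

We assume these properties from now on. Sharper estimates hold near most points. Put
$$g_z(x,t)=\lambda\sqrt{1+\log(1+|x-z|/t)} .$$
Call $z$ *good* if the following hold for all $x\in\mathcal D$ and $K^{20}\le t\le e^K/K$.

(G1) The points are $\lambda^2g_z(x,1)$-uniform in $B(x,K^{21})$.

(G2) Each triangle with vertex $x$ and diameter at most $t$ satisfies $|\xi(\Delta)|\le g_z(x,t)|\Delta|^{1/2}+t/K^2$.

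(G3) Let $t$ be a power of 2, let $x,y\in tK^{-8}\mathbb Z^2$ and $t/4\le|x-y|\le2t$. If $K^{-6}\le\theta\le1$ and $\rho_L(2t)\ge1$, then
$$T_L(x,y,\theta)\ge|x-y|\big(\rho_L(2t)-g_z(x,t)\sqrt\theta-K^{-2}\big).$$

LEMMA 4. *A given point $z\in\mathcal D$ is good with probability $1-o(1)$, uniformly in $z$.*

Proof. We may take $t$ and $\theta$ dyadic. In (G2), Lemma 3(b) allows us to move the vertices to $tK^{-8}\mathbb Z^2$. In (G3), by monotonicity, it suffices to treat the least $L$ at which $\rho_L(2t)$ reaches each positive multiple of $K^{-2}$.

For each of the $O(K)$ values of $t$, there remain at most $K^C4^i$ conditions with $1+|x-z|/t$ of order $2^i$. By (A), each fails with probability at most $2\exp(-c\lambda^2(1+i))$. The sum is $o(1)$. Condition (G1) follows in the same way from Lemma 1. ∎

Hence we may also assume that the points which are not good cover an area $o(e^{2K})$.

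**4. The curve attached to an edge.** Fix an edge $e\in M$ of length $L$. Draw an arrow from a red point $p$ to a blue point $q$ whenever $|p-q|<L$, and an arrow from every blue point to its partner. Let $S$ be the set of points reachable from the red end of $e$.

The blue end of $e$ is not in $S$. Otherwise an alternating cycle would replace finitely many edges, including $e$, by edges shorter than $L$. This is the only use of the altruistic property in the proof of Theorem 3. We obtain
$$1_S(p)-1_S(q)\quad\begin{cases}\le0&\text{if }|p-q|<L,\\ \ge0&\text{if }pq\in M,\\ =1&\text{if }pq=e.\end{cases} \tag{4.1}$$

Let $P$ be the set of red points in $S$, and $P'$ the set of blue points outside $S$. These sets are at distance at least $L$. Given $\kappa\le L/4$, let $\chi$ equal 1 on $P^\kappa$, equal 0 outside $P^{L-\kappa}$, and be linear in the distance from $P$ in between.

LEMMA 5. *Let the points be $\kappa$-uniform in a disc $U$, and let the edges meeting $U$ have length at most $8L$.*

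(a) *If $p\in P$, $t\ge CL$ and $B(p,t)\subset U$, then $\chi=1$ on a part of $B(p,t)$ of area at least $ct^2$. The same holds for $P'$ with $\chi=0$.*

(b) *Let $\psi=\psi_0((\cdot-x)/W)$, where $\psi_0\ge0$ is a fixed smooth function and $W\ge L$. If $(\operatorname{supp}\psi)^{20L}\subset U$, then*
$$(L-2\kappa)\int\psi|\nabla\chi|\le\sum_{q\in P^L,\ q\text{ blue}}\nabla\psi(q)\cdot(q-M(q))+O(\kappa W+L^2).$$

Proof. Every blue point of $P^L$ has its partner in $P$. Put $E_t=P\cap B(p,t)$. Then
$$|E_t^{L-\kappa}|\le\mathcal B(E_t^L)\le\mathcal R(E_{t+9L})\le|E_{t+9L}^\kappa| .$$
The Brunn–Minkowski inequality gives $|E^\kappa_{t+9L}|^{1/2}\ge|E_t^\kappa|^{1/2}+L/2$. Iteration proves (a) for $P$, and exchanging the colours proves it for $P'$.

For (b), start from $\sum_{q\in P^L}\psi(M(q))\le\sum_{p\in P}\psi(p)$. Uniformity, applied to the level sets of $\psi$, gives
$$\sum_{p\in P}\psi(p)\le\int_{P^\kappa}\psi+O(\kappa W),\qquad\sum_{q\in P^L}\psi(q)\ge\int_{P^{L-\kappa}}\psi-O(\kappa W).$$
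It remains to expand $\psi(M(q))$ at $q$. ∎

Now take $\kappa=L/\lambda$ and $W=K^3$. Let $k$ be a smooth radial probability density which is positive exactly on $B(0,W)$, and put $\Omega=\{\chi*k>1/2\}$. Call $x$ *calm* for $e$ if the points are $\kappa$-uniform in $B(x,K^{21})$ and all edges meeting $B(x,K^4)$ have length at most $(1+1/\lambda)L$.

LEMMA 6. *If $x\in\partial\Omega$ is calm, then $\partial\Omega\cap B(x,10W)$ is a single smooth arc, whose direction varies by $o(1)$, with $\Omega$ on one side. A red or blue point of $B(x,5W)$ at distance at least $W$ from this arc lies in $S$ if and only if it lies in $\Omega$. If the red end of $e$ is calm, then $\partial\Omega$ passes within $W$ of it.*

Proof. Take any sequence of calm points with $K\to\infty$. Move them to the origin and divide distances by $W$. Pass to a subsequence along which the measures
$$\frac1{LW^2}\sum_{q\text{ blue}}(q-M(q))\,\delta_{q/W}$$
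converge weakly. By uniformity, the limit is a vector field $\zeta$ on $\mathbb R^2$ with $|\zeta|\le1$. Also $\operatorname{div}\zeta=0$, since $\int\psi\,d\xi=O(\kappa W)=o(LW)$.

By Lemma 5(b), the rescaled functions $\chi$ have locally bounded variation, and the area where $0<\chi<1$ tends locally to zero. So a subsequence converges in $L^1_{\rm loc}$ to an indicator $1_E$. For a ball $G$, in the original units,
$$\mathcal B(G\cap P^L)\le\int_{G^{3L}}\chi,\qquad\mathcal B(G\setminus P^L)\le\int_{G^\kappa}(1-\chi).$$
The part of the measure carried by $P^L$ therefore converges to $1_E\zeta$. Lemma 5(b) becomes
$$\int\psi_0\,|D1_E|\le\int_E\nabla\psi_0\cdot\zeta .$$

Suppose $E'$ differs from $E$ only in a compact subset of the interior of $\{\psi_0=1\}$. Then the right side equals $\int_{E'}\operatorname{div}(\psi_0\zeta)$, which is at most $\int\psi_0|D1_{E'}|$. Thus $E$ minimizes perimeter, and (B) applies.

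By Lemma 5(a), the limit points of $P$ lie in the closure of $E$, and those of $P'$ in the closure of its complement. Every point of $S$ is within $2L$ of $P$, and every other red or blue point is within $2L$ of $P'$. Finally, the rescaled functions $\chi*k$ converge locally in $C^1$. All the assertions therefore hold eventually along the subsequence. Since the sequence was arbitrary, they hold for all large $K$. ∎

A *tight arc* is a simple arc of $\partial\Omega$ consisting of calm points, oriented with $\Omega$ on its left. A tight arc from $x$ to $y$ is a *bridge* of *span* $t=|x-y|$ if $x,y$ are extreme points of its convex hull and it lies within distance $t$ of $[x,y]$.

LEMMA 7. (a) *Let $z$ be good. Let a bridge from $x$ to $y$, of span $t\in[K^{20},e^K/H]$, lie within distance $\theta t$ of its chord, where $\theta\le1$. If $\rho_L(4t)\ge1$, then*
$$\Phi(x,y)\ge t\big(\rho_L(4t)-Cg_z(x,t)\sqrt\theta-CK^{-2}\big).$$

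(b) *A closed component of $\partial\Omega$ which consists of calm points and passes within $W$ of $e$ has diameter at least $K^{20}$.*

Proof. Let $\Gamma$ be the curve. On the red and blue points put $w_1=1_S-1_\Omega$ within $2W$ of $\Gamma$, and $w_1=0$ elsewhere. For $|p-q|\le K^2$ put
$$h(p,q)=\operatorname{cr}_\Gamma(p,q)+w_1(p)-w_1(q).$$
Suppose $p$ is farther than $20W$ from the ends of $\Gamma$. By Lemma 6, $h(p,q)=1_S(p)-1_S(q)$ if $p$ is within $3W$ of $\Gamma$, and $h(p,q)=0$ otherwise. So $h$ has the signs in (4.1), with at most $CK^7$ exceptional edges in any matching.

(a) We may assume $\theta\ge K^{-6}$. Prolonged by the two rays which continue its chord, $\Gamma$ is still simple. Hence the closed curve formed by $\Gamma$ and the chord has winding numbers of modulus at most 1.

Round $t$ up to a power of 2, and let $x',y'$ be the points of the lattice in (G3) nearest to $x,y$. Adding to $w_1$ the winding number of $\Gamma$ relative to the path $xx'y'y$, we get
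$$h(p,q)=\operatorname{cr}_{xx'y'y}(p,q)+w(p)-w(q),\qquad|w|\le3,$$
with $w$ supported within $4\theta|x'-y'|$ of $[x',y']$. Sum this identity over $M$, and then over an optimal $F$ in the definition of $T_L$. Bounding the two short sides by (3.1), we find
$$\Phi(x',y')+Ct/K^2\ \ge\ -\int w\,d\xi\ \ge\ T_L(x',y',\theta)-Ct/K^2 .$$
Now apply (G3) and (3.2).

(b) There are no exceptional edges, and $h(p,q)=w(p)-w(q)$, where $w$ is supported near the region enclosed by $\Gamma$. Its values lie in $\{0,1\}$ or in $\{0,-1\}$. Summing over $M$, which contains $e$, gives $\int w\,d\xi\ge1$.

Suppose the diameter is less than $K^{20}$. In the first case let $E$ be the set of red points with $w=1$. All blue points of $E^{2\kappa}$ have $w=1$, and $\mathcal R(E)\le\mathcal B(E^{2\kappa})$. Thus $\int w\,d\xi\le0$, a contradiction. The second case follows by exchanging the colours. ∎

**5. A lower bound for the flux along a curve.** We first show that the greatest mean flow must grow as the scale decreases.

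LEMMA 8. *Let $Q$ be a grid square of side at least $H^2$, and let $\sigma(Q)^2$ be the average of $|J(Q')-J(Q)|^2$ over its children. Then $\sigma(Q)\ge c$, and some child satisfies*
$$|J(Q')|\ge|J(Q)|+c(1+|J(Q)|)^{-1/3}.$$

Proof. Choose coordinates with $J(Q)=(a,0)$, $a\ge0$. Insert the function of Lemma 3(d) into (2.2). Replacing $j$ by its averages on the children costs at most $CK^3H^{-3/4}|Q|$. Since $\int\nabla f=0$, we get
$$c\sqrt\theta\le\operatorname{avg}|J_1(Q')-a|+\theta\operatorname{avg}|J_2(Q')| .$$
Taking $\theta=1$ gives the first claim. If $\max|J(Q')|=a+d$, the right side is at most $2d+\theta\sqrt{d(2a+d)}$. Taking $\theta=(1+a)^{-2/3}$ gives the second. ∎

Put $\eta(a)=\lambda^8a^{-1/3}$. The next proposition says that a slope found on a short segment persists on a long one, with a loss of about $\eta$.

PROPOSITION 1. *Let $H^5\le r\le e^K/H$ and $B(x,3r)\subset\mathcal D$, and suppose that a good point $z$ lies within $H^5r$ of $x$. Let $L$ be the greatest length of an edge meeting $B(x,2r/H)$, and put $a=\rho_L(r/H^2)$.*

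(i) *Every segment with an end at $x$ and length in $[r/2H,r/H]$ has slope at most $a+1/K$.*

(ii) *If $a\ge K^{1/10}$, there is a continuous path from $x$ to $\partial B(x,r)$ all of whose points $y$ satisfy*
$$\Phi(x,y)\ge(a-\eta(a))|x-y|-r/\sqrt H .$$
*There is also such a path with $\Phi(y,x)$ in place of $\Phi(x,y)$.*

Proof. Part (i) follows from Lemma 3(c). We prove (ii) in four steps.

*Step 1. Small scales.* We claim that
$$\rho_L(t)\ge\lambda^5\sqrt{\log(r/t)}\qquad(K^{19}\le t\le r/H^2). \tag{5.1}$$
If $\log(r/t)\le\lambda^{30}$, this follows from $\rho_L(t)\ge a$. Otherwise start from a grid square in $B(x,r/H)$ of side at least $r/H^3$. Descend by Lemma 8 to a square of side $s\in[Ht,H^2t)$. Its mean flow has modulus at least $c(\lambda^{-3}\log(r/t))^{3/4}$. On the other hand, Lemma 3(c) for its chords longer than $s/K^5$, and (3.1) for the others, bound this modulus by $\rho_L(t)+1$. This proves (5.1).

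Since $3L\ge\rho_L(K^{19})$, condition (G1) now gives $L/\lambda$-uniformity around every point of $B(x,2r)$. In that disc we also have $g_z(\cdot,t)\le\lambda^3$ for $t\ge r/H^3$.

*Step 2. Polygons.* For a triangle $yvy'$ in $B(x,2r)$ put $t=|y-v|+|v-y'|$, and call $d=t-|y-y'|$ its *excess*. Its area is at most $t^{3/2}d^{1/2}$. If $t\ge r/H^3$, then (G2) and Young's inequality give
$$|\xi(\Delta)|\le ad/8+\eta_0t,\qquad\eta_0=C\lambda^4a^{-1/3}. \tag{5.2}$$

Say that $[y,y']$ has *type* $(b,\tau)$ if $\Phi(y,y')\ge b|y-y'|-\tau$. We use this only for $a/2\le b\le a$ and $\tau\ge K^4r/H^3$. By (2.1), (5.2) and (3.1), two consecutive segments of types $(b,\tau)$ and $(b,\tau')$ have a chord of type $(b-\eta_0,\tau+\tau')$.

We also need the following *polygon rule*. Let $y_0,\dots,y_N,y$ be points such that, for $i<N$, the segment $[y_i,y_{i+1}]$ has length $t_i\ge r/H^3$ and slope at least $b$, and $|y_i-y|\le4t_i$. If $[y_N,y]$ has type $(b,\tau)$, then $[y_0,y]$ has type $(b-6\eta_0,\tau)$.

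To see this, let $\Sigma$ be the length of the polygon and $D=|y_0-y|$. The excesses of the triangles $y_iy_{i+1}y$ add up to $\Sigma-D$. Hence
$$\Phi(y_0,y)\ge b\Sigma-\tau-\tfrac a8(\Sigma-D)-6\eta_0\Sigma\ge(b-6\eta_0)D-\tau .$$
The same rule holds with all orientations reversed.

*Step 3. Tight arcs.* We consider tight arcs in $B(x,2r)$ belonging to edges of length at least $L$. Put $r_0=r/4H^2$. We prove two implications.

($\ast$) *If all bridges with spans in $[d,r_0]$ have chords of slope at least $b$, where $d\ge r/H^3$ and $2a/3\le b\le a$, then all tight arcs of diameter at most $r_0$ have chords of type $(b-7\eta_0,2K^4d)$.*

Let $y_0$ be a point of the arc farthest from its beginning. Having chosen $y_i$, let $y_{i+1}$ be a point farthest from $y_i$ on the part of the arc after $y_i$. Each $y_i$ l on the boundary of a disc containing that part. So the arc from $y_i$ to $y_{i+1}$ is a bridge.

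Stop at the first span less than $d$, which must occur because the arc has finite length. The remaining chord is shorter than $d$, so it has type $(b,K^4d)$ by (3.1). Apply the polygon rule, do the same backwards from $y_0$, and join the two chords. This proves ($\ast$).

($\ast\ast$) *If all tight arcs of diameter at most $r_0$ have chords of type $(b,\tau)$, then all bridges with spans in $[K^2\tau,r_0]$ have chords of slope at least $(a+b)/2-C\eta_0$.*

Take a bridge of span $t$, and a point on it which maximizes the excess $d$ of the triangle formed with its ends. The bridge lies within $C\sqrt{td}$ of its chord. Lemma 7(a) and Young's inequality bound the flux through the chord from below by
$$(a-C\eta_0)t-ad/8 .$$
Splitting the bridge at the chosen point and using (5.2), we get the second lower bound
$$b(t+d)-2\tau-ad/8-C\eta_0t .$$
The average of these bounds proves ($\ast\ast$).

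Lemma 7(a) lets us start with $b=a-C\lambda^3$ and $d=r/H^3$. Alternate the two implications $\lceil2\lambda\rceil$ times. Each round halves $a-b$, up to an added $C\eta_0$, and multiplies $d$ by $2K^6$. Thus all tight arcs of diameter at most $r_0$ have chords of type $(a-C\eta_0,rH^{-5/2})$.

To pass from diameter $d\ge r_0$ to diameter $2d$, cut the arc each time it first moves a distance $d/2$ from the preceding cut. The polygon rule loses at most $7\eta_0$ in slope. After $O(\lambda^3)$ doublings we conclude that
$$\text{every tight arc considered has a chord of type }(a-C\lambda^3\eta_0,\ rH^{-5/2}). \tag{5.3}$$

It follows that the curve in Lemma 7(b) cannot lie in $B(x,2r)$. Indeed, two points $y,y'$ realizing its diameter divide it into two bridges. If this diameter is at most $r_0$, then Lemma 7(a) and (5.1) make both $\Phi(y,y')$ and $\Phi(y',y)$ positive. If it is larger, (5.3) does so. This contradicts antisymmetry.

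*Step 4. The path.* Go straight from $x$ to the edge of length $L$, and follow the curve $\partial\Omega$ which passes near it. If calmness fails, at the start or later, there is an edge within distance $2K^4$ which is longer by a factor $1+1/\lambda$. Go straight to that edge and continue with its curve.

There are $O(\lambda^2)$ such changes, since all lengths are at most $K^2$. No curve closes up, so the path reaches $\partial B(x,r)$. Apply (5.3) to the tight pieces and (3.1) to the straight pieces, and join them by Step 2. The loss in slope is $O(\lambda^3\eta_0)\le\eta(a)$, and the additive error is at most $K^5r/H$. Following the curves backwards gives the second path. ∎

We shall often use the following consequence of additivity: when a segment is divided into equal pieces, some piece has at least the slope of the whole. Proposition 1 can then be applied at an end of that piece.

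**6. The mean flow in a square.** Call a grid square *admissible* if it lies in $B(0,e^K)$, contains a good point, and has side $s\in[H^{10},e^K/H^3]$. Let $Q^*$ be the concentric disc of radius $2s$. Let $J^\perp$ denote the rotation of $J$ by $+\pi/2$.

PROPOSITION 2. *Let $\delta=K^{-c}$, with $c$ sufficiently small. If $Q$ is admissible, $x,y\in Q^*$ and $|x-y|\ge s/H^2$, then*
$$|\Phi(x,y)-J(Q)^\perp\cdot(y-x)|\le\delta\max(|J(Q)|,K^{1/5})\,|x-y| .$$

Proof. Fix $x\in Q^*$ and $s/H^3\le r\le Hs$. Put
$$N(r)=\max\Big(K^{1/5},\sup_{|y-x|\le r}\frac{|\Phi(x,y)|}r\Big),\qquad u(y)=\frac{\Phi(x,x+ry)}{rN(r)},$$
and let $\beta=K^{-1/10}$, $\varepsilon=\beta^{1/6}$. On the unit disc $|u|\le1$. By (G2), the normalized flux from $y$ to $y'$ is $u(y')-u(y)+O(\beta)$.

No segment in $B(0,1/2)$ longer than $1/H$ has normalized slope above 10. Otherwise Proposition 1, with radius $r/2$, would give an increase of $u$ by more than 4. After changing $u$ by $O(\beta)$, we may therefore assume that it is 10-Lipschitz on this disc.

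Write $u^t(y)$ and $u_t(y)$ for the maximum and minimum of $u$ on $\bar B(y,t)$. We claim that, for $|y|\le1/2-2\varepsilon$,
$$u^{2\varepsilon}-u^\varepsilon\ge u^\varepsilon-u-C\beta,\qquad u_\varepsilon-u_{2\varepsilon}\ge u-u_\varepsilon-C\beta . \tag{6.1}$$
For the first inequality we may assume that $u^\varepsilon(y)-u(y)$ exceeds a large multiple of $\beta$. The segment from $y$ to a maximum point then has normalized slope $b$ with $b\varepsilon\ge u^\varepsilon(y)-u(y)-O(\beta)$ and $bN(r)\ge2K^{1/10}$.

Divide this segment into pieces of the length required in Proposition 1(i). Take the first piece at whose end the slope measured from $y$ is at least $b$. This piece has slope at least $b$, and its beginning $y'$ satisfies $u(y')\ge u(y)+b|y'-y|-O(\beta)$. Following the path from $y'$ to $\partial B(y,2\varepsilon)$ gives $u^{2\varepsilon}(y)\ge u(y)+2b\varepsilon-O(\beta)$, as claimed. The second inequality follows from the backward path.

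Let $v$ be $\infty$-harmonic in $B(0,1/2)$ with the boundary values of $u$. We compare $u$ and $v$ by the method of Armstrong and Smart [2]. Put $D^+f=f^\varepsilon-f$ and $D^-f=f-f_\varepsilon$, and take $w$ from (C). Then $D^+w^\varepsilon\ge D^-w^\varepsilon$ and $D^+w^\varepsilon\ge\varepsilon^2$. Consequently $\tilde w=w^\varepsilon+\varepsilon(w^\varepsilon)^2$ satisfies
$$D^+\tilde w-D^-\tilde w\ge\varepsilon^5 .$$
On the other hand, (6.1) gives $D^+u_\varepsilon-D^-u_\varepsilon\le C\beta<\varepsilon^5$. So the maximum of $\tilde w-u_\varepsilon$ is attained within $2\varepsilon$ of the boundary, where this difference is at most $C\varepsilon$. The same argument applies to $-u$, and hence $|u-v|\le C\varepsilon$.

Put $h=\varepsilon^{1/3}$, $\delta_0=Ch^\alpha$ and $\omega(r)=N(r)\nabla v(0)$. The Evans–Savin estimate gives
$$|\Phi(x,y)-\omega(r)\cdot(y-x)|\le\delta_0N(r)\,t\qquad(|y-x|\le t,\ \ h^2r\le t\le hr). \tag{6.2}$$

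Let $N_i,\omega_i$ correspond to $r=Hsh^i$. By (6.2), both $N_{i+1}$ and $N_{i+2}$ are within $\delta_0N_i$ of $\max(|\omega_i|,K^{1/5})$. Since $K^{1/5}\le N_i\le CK^3$, we have $N_{i+1}\ge4\delta_0N_i$ for some $i\le C$. This implies $N_{i+2}\ge N_{i+1}/2$, and by induction the same holds at all later indices. From then on, again by (6.2),
$$N_i\le3\max(|\omega_i|,K^{1/5}),\qquad|\omega_{i+1}-\omega_i|\le C\delta_0\max(|\omega_i|,K^{1/5}).$$

There are only $O(\lambda^2)$ indices. So a single vector $\omega$ approximates $\Phi(x,y)$ for all $s/H^2\le|y-x|\le4s$, with error $C\lambda^2\delta_0\max(|\omega|,K^{1/5})|y-x|$. By (2.1) and (G2), this also determines the fluxes through the horizontal and vertical chords of $Q$. Averaging them identifies $\omega$ with $J(Q)^\perp$ to the same accuracy. ∎

The next proposition improves the first claim of Lemma 8. The component of the flow along its mean direction is almost constant on transverse segments, so the discrepancy of the points must be carried sideways.

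PROPOSITION 3. *If $Q$ is admissible and $a=|J(Q)|\ge K^{1/5}$, then $\sigma(Q)\ge c\lambda^{-8}a^{1/3}$.*

Proof. Write $\sigma=\sigma(Q)$ and $\eta=\eta(a)$. We may assume $\sigma\le a^{1/3}$. Place the origin at the centre of $Q$ and choose coordinates with $J(Q)=(a,0)$. Put $\ell=sH^{-1/10}$ and $h=sH^{-1/2}$.

Let $V(x)$ be the average of $j$ over the square with centre $x$ and sides of length $h$ parallel to the new axes. Put
$$F(x)=\frac1\ell\int_0^\ell V_1(x+(0,t))\,dt .$$
Up to $O(K^3H^{-1/2})$, the field $V$ is a local average of the mean flows of the children. Hence $\int_{B(0,s/3)}V_2^2\le Cs^2\sigma^2$.

Let $G(x)$ be the horizontal Hardy–Littlewood maximal function of $V_21_{B(0,s/3)}$, evaluated at $x+(0,\ell)$. Then $\int G^2\le Cs^2\sigma^2$. By (3.2), the flux through a horizontal or vertical segment of length at most $\ell$ is the integral of the normal component of $V$, up to $O(\ell/K^2)$.

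Fix $x\in B(0,s/4)$. By Proposition 2, $V_1(x)=(1+o(1))a$. Some vertical segment within $h$ of $x$ has slope at least $V_1(x)$. Apply Proposition 1, with $r=2\ell$, to a piece of it. Let $y$ be the first exit of the resulting path from $x+(-\ell,\ell)^2$. By (3.2),
$$\Phi(x,y)\ge(V_1(x)-C\eta)|x-y| .$$
Proposition 2 forces $y$ to lie on the upper side, say $y=x+\ell(t,1)$ with $|t|\le1$. Apply (2.1) and (G2) to the triangle with vertices $x$, $x+(0,\ell)$ and $y$. We obtain
$$(V_1(x)-C\eta)\sqrt{1+t^2}\le F(x)+C|t|G(x)+\lambda^3\sqrt{|t|}+C/K^2 .$$
Since $\sqrt{1+t^2}\ge1+t^2/3$, maximizing over $t$ gives
$$V_1(x)-F(x)\le C\eta+CG(x)^2/a . \tag{6.3}$$

Let $\psi$ be a cutoff equal to 1 on $B(0,s/5)$ and supported in $B(0,s/4)$. As $F$ is an average of translates of $V_1$, we have $|\int\psi(V_1-F)|\le CK^3\ell s$. Together with (6.3) and $\sigma^2/a\le\eta$, this yields
$$\int_{B(0,s/5)}|V_1-F|\le C\eta s^2 .$$

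Now take $f$ from Lemma 3(d). Replacing $j$ by $V$ in (2.2) costs $O(K^3H^{-1/4}s^2)$. The bumps have zero vertical integrals and $|\partial_2F|\le CK^3/\ell$, so $\int F\,\partial_1f=O(K^3H^{-1/10}s^2)$. Therefore
$$c\sqrt\theta\le C\eta+C\theta\sigma .$$
Choosing $\sqrt\theta$ to be a large constant multiple of $\eta$ gives $\sigma\ge c/\eta$. ∎

**7. Proofs of the theorems.**

Proof of Theorem 3. Fix the points and $M$. Take the largest grid side not exceeding $e^K/H^3$. The grid squares of this side contained in $B(0,e^K)$ cover all but $o(1)$ of that disc. Choose a uniform point in their union; the remaining probabilities refer to this choice.

Let $Q_0\supset\dots\supset Q_m$ be the grid squares containing the point, ending with side $H^{10}$. Then $m\ge cK/\lambda^3$, and $J_i=J(Q_i)$ is a martingale. We stop it at time $m$ or at the first square without a good point. With probability $1-o(1)$ all the squares are admissible.

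Put $Y_i=|J_i|$. Before stopping, Proposition 2 gives
$$|J_{i+1}-J_i|\le2\delta\max(Y_i,K^{1/5}). \tag{7.1}$$
The conditional variance of this step is $\sigma(Q_i)^2$. By Lemma 8 and optional stopping, the expected time before $Y$ reaches $4K^{1/5}$, or the process stops, is $O(K^{2/5})=o(m)$.

Divide the subsequent time into *stages*. A stage starting at $Y=a\ge4K^{1/5}$ ends when $Y$ leaves $(a/2,2a)$ or the process stops. We abandon the process if a stage ends downwards. By Proposition 3, (7.1) and optional stopping, the duration $\tau$ of a stage satisfies
$$\mathbb E\tau\le C\lambda^{16}a^{4/3}. \tag{7.2}$$

We show that a stage rarely ends downwards. Let $A_i$ be the supremum of the slopes of the segments in $Q_i^*$ whose length is at least $1/H$ times the side of $Q_i$. During the stage, Proposition 2 gives $|A_i-Y_i|\le2\delta a$, and Proposition 1 gives $A_{i+1}\le A_i+C\eta(a)$. Using (7.1) for the last step, we get throughout the stage
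$$Y_k-Y_i\le C\delta a+C(k-i)\eta(a)\qquad(i<k). \tag{7.3}$$

Put $d=\sqrt\delta\,a$. Observe $Y$ each time it has moved by at least $d$ since the preceding observation, and also at the end of the stage. By (7.1), each observed move is at most $2d$. By (7.3), an upward move of at least $d$ takes at least $cd/\eta(a)$ steps. So (7.2) bounds the expected number of upward moves by $C\lambda^{24}a/d$. Since $Y\ge0$, the number of downward moves is at most twice the number of upward moves plus $a/d+1$.

The expected sum of the squares of the moves is therefore at most $C\lambda^{24}\sqrt\delta\,a^2$. The observed sequence is a submartingale, so a downward exit requires its martingale part to fall by $a/2$. By Chebyshev's inequality this has probability at most $C\lambda^{24}\sqrt\delta$.

There are $O(\lambda)$ stages, because $Y\le CK^3$. With probability $1-o(1)$ none ends downwards. Put $a_*=K^{3/4}\lambda^{-15}$. By (7.2), the stages starting below $a_*$ have total expected duration $O(K\lambda^{-4})=o(m)$. Thus, with probability $1-o(1)$, the square $Q=Q_m$ is admissible and $|J(Q)|\ge a_*/2$.

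It remains to pass from the mean flow to individual edges. Apply Proposition 1 with $r=H^{10}$ at a point of $Q$ on the longest edge meeting $Q$. The number $L$ in that proposition bounds all edges meeting $Q$. If $L\ge|J(Q)|$, then Lemma 2 and Proposition 1 give a segment of length $r$ in $Q^*$ with slope at least $(1-o(1))L$. Hence, by Proposition 2, $L\le(1+o(1))|J(Q)|$ in every case.

The edges with red end in $Q$ number $(1+o(1))|Q|$. Their total length is at least $|j(Q)|-CK^5r=(1-o(1))|J(Q)||Q|$. All but $o(|Q|)$ of them therefore have length at least $|J(Q)|/2\ge a_*/4$. Summing over the squares completes the proof. ∎

Proof of Theorem 1. By [13], with probability tending to 1 all edges have length at most $C(\log n)^{3/4}$. Take $K=\frac13\log n$, so that this bound is less than $K^2$.

A disc of radius $3e^K$ occupies a vanishing fraction of the square. The law of the points in it is therefore within $o(1)$ of the Poisson law in total variation. The solution to Problem L is altruistic, so Theorem 3 applies to every such disc contained in the square. Average over the position of the disc. On the event above, the expected number of edges shorter than $K^{3/4}\lambda^{-C}$ is $o(n)$. Markov's inequality completes the proof. ∎

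Proof of Corollary 1. The first claim follows from Theorem 1 and [1].

For unit supplies and demands, the lower bound $t'$ in Procedure 4 of [9] is the greatest distance from a point to the nearest point of the other colour. It is $O(\sqrt{\log n})$ with probability tending to 1. By Theorem 1 of [9], the procedure lexicographically minimizes the amounts on the routes with times above $t'$. Its merging of the times above the upper bound $t''$ has no effect, since those routes can all be avoided. Its output thus contains every edge longer than $t'$ of the solution to Problem L, and is optimal for Problem T. Both bounds follow. ∎

Proof of Theorem 2. Suppose that such a matching $M$ exists. By the ergodic theorem, almost surely it has the following property.

(E) Whenever $t_R\to\infty$, only $o(R^2)$ points of $B(0,R)$ have edges longer than $t_R$.

Let $\Lambda(R)$ be the supremum of the lengths of the edges meeting $B(0,R)$. If an edge has length $L$, then every red point within $L/10$ of its midpoint has an edge of length at least $L/4$. Otherwise exchanging partners would produce two edges shorter than $L$. By (E), $\Lambda(R)$ is therefore finite and $o(R)$.

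Apply Lemma 1 with $g=(\log R)^{3/5}$ along dyadic $R$. Almost surely, for all large $R$, the points are $(\log R)^{5/3}$-uniform in $B(0,4R)$. We claim that, for large $R$,
$$\Lambda(R)\ge(\log R)^{7/4}\quad\text{implies}\quad\Lambda(4R)>8\Lambda(R). \tag{7.4}$$

If not, apply Lemma 5 in $B(0,4R)$ to an edge of length $L=\Lambda(R)$ meeting $B(0,R)$. By part (a), each of the sets $\{\chi=0\}$ and $\{\chi=1\}$ fills a fixed fraction of $B(0,2R)$. The Poincaré inequality gives $\int_{B(0,2R)}|\nabla\chi|\ge cR$. By part (b), the edges with blue end in $B(0,3R)$ have total length at least $cLR^2$. None is longer than $8L$, so at least $cR^2$ of them are longer than $cL$. This contradicts (E) and proves (7.4).

If the hypothesis of (7.4) held for one large $R$, it would hold for $4R,16R,\dots$, and $\Lambda$ would grow faster than linearly. Hence $\Lambda(R)<(\log R)^{7/4}$ for all large $R$. Thus $M$ satisfies the hypothesis of Theorem 3 for all large $K$, and the conclusion of that theorem contradicts (E). ∎

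**8. Some remarks.** Theorem 1 determines the exponent $3/4$ but leaves a power of $\log\log n$ undecided. We expect that this factor can be removed, but we have not proved it.

Invariant $\infty$-minimal Poisson matchings are automatically perfect [11, Corollary 12]. Theorem 2 therefore also excludes invariant partial ones in the sense of [11]. It makes no claim about matchings which are not invariant.
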